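# A Critical Noise Level for Gaussian Annealing in Hilbert-Space Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-dual neural optimal transport on a Hilbert space avoids spurious solutions by adding Gaussian noise to the source and annealing its amplitude. We ask whether annealing can bring the spurious solutions back at a positive amplitude. For sources with a regular marginal on the kernel of the noise covariance, this is possible exactly when the covariance has infinite rank and a nontrivial kernel. Below a critical level, the smoothed source can have no Monge map even to a fixed nondegenerate Gaussian target. We also find the largest possible critical level. If the noise eigenvalues $\lambda_k$ have uniform exponential decay rate $b\ge0$, and the Cameron–Martin partial sums of the source grow at most like $\kappa\log(1/\lambda_N)$, then
$$\varepsilon_c^2\le \kappa\,\frac{b}{e^b-1},$$
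and equality is attained. For polynomial spectra the bound is $\varepsilon_c^2\le\kappa$. The constant comes from Shannon's capacity formula for the Gaussian channel.

## 1 Introduction

Semi-dual neural optimal transport (SNOT) recovers a transport map by minimizing $c(x,y)-V(y)$ over $y$, where $V$ is an optimal potential. If this inner problem has several minimizers, an exact solution of the training objective may miss the target distribution.

Choi, Yoon, Kwon and Choi [1] study this problem on a separable Hilbert space. They replace the source $\mu$ by $\mu_\varepsilon=\mu*\mathcal N(0,\varepsilon^2Q)$ and decrease $\varepsilon$ during training. When $Q$ has a kernel, their guarantee needs two assumptions: the marginal of $\mu$ on the kernel is regular, and the remaining component lies in the Cameron–Martin space of $Q$. Neither assumption involves $\varepsilon$. This suggests a question:

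> Can the smoothed problem be identifiable early in the annealing schedule and lose identifiability before the noise reaches zero? If so, how much noise is enough?

**Loss of identifiability during annealing.** Identifiability is monotone in $\varepsilon$, so every source has a critical level $\varepsilon_c$. We show that for every covariance of infinite rank with a nontrivial kernel, all values in $[0,\infty]$ occur among sources with a regular kernel marginal.

**A capacity threshold.** The Cameron–Martin series may diverge without harming identifiability. The transition occurs when its partial sums are of order $\log(1/\lambda_N)$, and we find the exact constant.

**Identifiability without regularity.** The counterexample in [1, Appendix C.1] has a regular kernel marginal but is non-regular after smoothing. We show that it is nevertheless identifiable at every level. Thus regularity alone cannot decide the question.

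The results are organized as follows:

- Theorem 3.4 realizes every critical level, with no Monge map to one fixed Gaussian target below that level.
- Theorem 4.1 replaces the Cameron–Martin assumption by a weaker growth condition that depends on $\varepsilon$.
- Theorem 4.2 shows that the constant in this condition is optimal.
- Corollary 4.3 describes how the transition appears when the number of retained modes grows.

**Relation to prior work.** Smoothing for SNOT was introduced in finite dimensions in [2]. Chu, Choi and Kwon [3] derive a positive terminal noise level from sampling error and conditioning. The level studied here belongs to the exact population problem, and vanishes in finite dimensions under the kernel assumption.

A source that gives no mass to graphs of differences of convex Lipschitz functions has a unique Monge map to every target. This rests on Zajíček's theorem [4]. See Gigli [5] in finite dimensions, and González-Sanz, Hallin and Sen [6] and Pinzi and Savaré [7] for Hilbert-space results. These works do not determine when a degenerate Gaussian convolution has this property. To our knowledge, the best previous criterion for non-Gaussian sources is [1, Theorem 4.1].

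Our proofs borrow several classical ideas. Storing the digits of a real number in separate coordinates goes back to Kupka's counterexample to Sard's theorem [8]. Bounding a set of critical values by counting is in the spirit of Yomdin [9]. The random spherical codes are Shannon's [10], and the likelihood-ratio bound in Appendix C is the usual strong-converse argument for channel coding; see [11]. The new steps are the two reductions between coding and identifiability, and the threshold that results.

## 2 Background

**Semi-dual transport.** Let $H$ be a separable real Hilbert space, $c(x,y)=\frac12\|x-y\|^2$, and $\rho,\nu\in\mathcal P_2(H)$. Put $V^c(x)=\inf_y[c(x,y)-V(y)]$. A *Kantorovich potential* is a Borel $c$-concave function $V:H\to[-\infty,\infty)$ with $V\in L^1(\nu)$ and $V^c\in L^1(\rho)$, such that $\int V^c\,d\rho+\int V\,d\nu$ equals the optimal cost. Its inner minimizers form the set
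$$\mathcal M_V(x)=\operatorname*{arg\,min}_{y\in H}\,[c(x,y)-V(y)].$$

Optimal plans and Kantorovich potentials exist, and every optimal plan is concentrated on $\{(x,y):y\in\mathcal M_V(x)\}$ [12, Section 6.1]. A *Monge map* is a map that induces an optimal plan.

**Gaussian smoothing.** Let $Q$ be positive, self-adjoint and trace class. Set $K=\operatorname{Ker}Q$ and $S=K^\perp$, with orthogonal projections $P_K,P_S$. Choose an orthonormal basis $(e_k)_{k\ge1}$ of $S$ with $Qe_k=\lambda_ke_k$ and $\lambda_1\ge\lambda_2\ge\dots>0$. Write $x_k=\langle x,e_k\rangle$, and let $P_N$ project onto $K\oplus\operatorname{span}\{e_1,\dots,e_N\}$.

Throughout, $G\sim\mathcal N(0,Q)$ is independent of $X\sim\mu$, and $\mu_\varepsilon=\operatorname{Law}(X+\varepsilon G)$.

**Regular measures.** A Borel set is *Gaussian null* if every nondegenerate Gaussian measure gives it mass zero. A measure is *regular* if it vanishes on these sets. We call $\mu\in\mathcal P_2(H)$ *kernel-regular* if $\mu_K=(P_K)_\#\mu$ is regular on $K$. We use three known facts.

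- **(F1)** If either marginal is regular, the optimal plan is unique and is induced by a map from that marginal [12, Theorem 6.2.10].
- **(F2)** A locally Lipschitz map between separable Hilbert spaces is Gâteaux differentiable outside a Gaussian null set [13, Chapter 6].
- **(F3)** Let $\mu$ be kernel-regular. If $K=\{0\}$, or if $\sum_kx_k^2/\lambda_k<\infty$ for $\mu$-a.e. $x$, then $\mu_\varepsilon$ is regular for all $\varepsilon>0$ [1, Theorem 4.1].

## 3 The Critical Noise Level

### 3.1 Identifiability without Regularity

**Definition 3.1.** A measure $\rho\in\mathcal P_2(H)$ is *identifiable* if, for every $\nu\in\mathcal P_2(H)$ and every Kantorovich potential $V$, the set $\mathcal M_V(x)$ is a singleton for $\rho$-a.e. $x$.

A pair $(\rho,\nu)$ is *fully spurious* if it has no Monge map and, for every Kantorovich potential $V$, the set $\mathcal M_V(x)$ has more than one point for $\rho$-a.e. $x$.

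For an identifiable source, the inner minimizer is the unique Monge map. For a fully spurious pair, no selection of inner minimizers pushes $\rho$ to $\nu$, since such a selection would be a Monge map.

**Lemma 3.2 (Monotonicity).** *A measure $\rho\in\mathcal P_2(H)$ is identifiable if and only if every Lipschitz convex function on $H$ is Gâteaux differentiable $\rho$-a.e. If $\mu_\varepsilon$ is identifiable, then so is $\mu_{\varepsilon'}$ for all $\varepsilon'>\varepsilon$.*

We therefore define the **critical noise level**
$$\varepsilon_c(\mu)=\inf\{\varepsilon>0:\mu_\varepsilon\text{ is identifiable}\}\in[0,\infty].$$

By (F2) and (F3), every kernel-regular source has $\varepsilon_c=0$ when $Q$ is injective or has finite rank. **From now on, $Q$ has infinite rank and $K\ne\{0\}$.** Fix a unit vector $e_0\in K$.

**Proposition 3.3 (Lipschitz graphs).**

1. *Suppose that $\mu$ is kernel-regular and $P_Sx=a(P_Kx)$ for $\mu$-a.e. $x$, with $a:K\to S$ locally Lipschitz. Then $\varepsilon_c(\mu)=0$.*
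2. *Suppose also that $a(u)=\langle u,e_0\rangle^2v$, where $v\in S$ and $\sum_kv_k^2/\lambda_k=\infty$. Then $\mu_\varepsilon$ is non-regular for every $\varepsilon>0$.*

Part 2 is the counterexample of [1], with a general $v$. By part 1, it has no spurious solutions after smoothing.

### 3.2 Loss of Identifiability during Annealing

**Theorem 3.4 (Every critical level occurs).** *For every $\varepsilon_0\in(0,\infty]$, there are a kernel-regular source $\mu$ and a nondegenerate Gaussian measure $\nu$ on $H$ such that:*

1. *$\mu_\varepsilon$ is identifiable for $\varepsilon>\varepsilon_0$;*
2. *$(\mu_\varepsilon,\nu)$ is fully spurious for $0<\varepsilon<\varepsilon_0$.*

The target does not depend on $\varepsilon$, so the transition occurs within a single annealing run. For $\varepsilon_0=\infty$, no amount of noise restores a Monge map. The proofs for this section are in Appendices A and B.

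## 4 A Sharp Bound on the Critical Level

### 4.1 Theory: The Capacity Threshold

Define
$$L_N=\log\frac1{\lambda_N},\qquad \mathcal E_N(x)=\sum_{k\le N}\frac{x_k^2}{\lambda_k},\qquad \kappa(x)=\limsup_{N\to\infty}\frac{\mathcal E_N(x)}{L_N}.$$
The Cameron–Martin condition says that $\mathcal E_N(x)$ is bounded, and so implies $\kappa(x)=0$. The spectrum also enters through
$$b=\limsup_{N\to\infty}\frac{L_N}{N}\in[0,\infty],\qquad \beta=\frac{b}{e^b-1},$$
with $\beta=1$ for $b=0$ and $\beta=0$ for $b=\infty$.

**Theorem 4.1 (Identifiability above the threshold).** *Let $\mu$ be kernel-regular and $\varepsilon>0$. Suppose that, for $\mu$-a.e. $x$, $\kappa(x)$ is finite and*
$$\beta\,\kappa(x)<\varepsilon^2. \tag{1}$$
*Then $\mu_\varepsilon$ is identifiable.*

For the converse, say that $Q$ has *uniform decay rate* $b\in[0,\infty)$ if
$$\lim_{m\to\infty}\ \sup_k\left|\frac{L_{k+m}-L_k}{m}-b\right|=0. \tag{2}$$
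This covers $\lambda_k\asymp k^{-s}$, with rate $0$, and $\lambda_k\asymp k^{-s}e^{-bk}$, with rate $b$.

**Theorem 4.2 (Sharpness).** *Assume (2), and let $\varepsilon_0\in(0,\infty)$. There are a kernel-regular source $\mu$ and a nondegenerate Gaussian measure $\nu$ such that:*

1. *$\mathcal E_N(x)/L_N\to\varepsilon_0^2/\beta$ for $\mu$-a.e. $x$;*
2. *$(\mu_\varepsilon,\nu)$ is fully spurious for $0<\varepsilon\le\varepsilon_0$, and $\mu_\varepsilon$ is identifiable for $\varepsilon>\varepsilon_0$;*
3. *$P_Sx=a(\langle x,e_0\rangle)$ for $\mu$-a.e. $x$, where $a:\mathbb R\to S$ is Hölder continuous of every order less than one.*

Under (2), the two theorems give, for every $\kappa_0\in[0,\infty)$,
$$\boxed{\ \max\big\{\varepsilon_c(\mu)^2:\ \mu\text{ kernel-regular},\ \kappa\le\kappa_0\ \ \mu\text{-a.e.}\big\}=\kappa_0\,\frac{b}{e^b-1}.\ }$$
They also show that the inequality in (1) must be strict. In Proposition 3.3, Lipschitz continuity cannot be weakened to any smaller Hölder exponent. The proofs are in Appendices C and D.

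**Interpretation of the constant.** Informally, identifiability fails when a kernel coordinate is a Lipschitz function of the noisy coordinates. The modes after the $N$th make such a function fluctuate by about $\sqrt{\lambda_N}$. The first $N$ modes must therefore carry $\frac12L_N$ nats of information about the kernel coordinate. As a Gaussian channel, these modes have capacity
$$\frac N2\log\Big(1+\frac{\kappa L_N}{\varepsilon^2N}\Big).$$
The two quantities agree asymptotically when $\varepsilon^2=\beta\kappa$.

**Example.** Take $\lambda_k=k^{-2}$, the decay used in the experiments of [1]. If a kernel-regular source satisfies $|x_k|\le Ck^{-3/2}$ for all $k$, then $\kappa\le C^2/2$. Every level $\varepsilon>C/\sqrt2$ is then identifiable, although the Cameron–Martin series may diverge. Proposition 3.3, with $v_k=k^{-3/2}/\sqrt{\log(k+1)}$, shows that even $\kappa=0$ does not imply regularity.

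### 4.2 Finite-Mode Approximation

Fix $\varepsilon>0$, a kernel-regular $\mu$, and $\nu\in\mathcal P_2(H)$. By (F3) and (F1), there is always a unique Monge map $T_N$ from $(P_N)_\#\mu_\varepsilon$ to $(P_N)_\#\nu$. Thus every truncated problem is well posed, and the transition appears under refinement.

**Corollary 4.3.** *If $\mu_\varepsilon$ is identifiable, then $T_N\circ P_N$ converges in $L^2(\mu_\varepsilon;H)$ to the Monge map from $\mu_\varepsilon$ to $\nu$. If $(\mu_\varepsilon,\nu)$ is fully spurious, no subsequence of $T_N\circ P_N$ converges in $\mu_\varepsilon$-measure. In particular, for the pair in Theorem 4.2, these maps converge if and only if $\varepsilon>\varepsilon_0$.*

The proof is a standard stability argument, given in Appendix E.

## 5 Conclusion

For degenerate noise of infinite rank, identifiability depends on the noise amplitude as well as on the smoothing directions. Condition (1) gives an explicit floor for the annealing schedule. The floor is optimal in terms of the growth rate $\kappa$.

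**Limitations.** The results concern exact population optimizers and the quadratic cost. Sharpness of $\beta$ is proved under (2); Theorems 3.4 and 4.1 need no such assumption. The boxed formula is a worst case over a class of sources, and an individual source may have a smaller critical level.

## References

[1] J.-H. Choi, J. Yoon, D. Kwon, J. Choi. Neural optimal transport in Hilbert spaces. arXiv:2602.14086, 2026.

[2] J. Choi, J. Choi, D. Kwon. Overcoming spurious solutions in semi-dual neural optimal transport: a smoothing approach for learning the optimal transport plan. *ICML*, 2025.

[3] R. Chu, J. Choi, D. Kwon. Rate-optimal noise annealing in semi-dual neural optimal transport: tangential identifiability, off-manifold ambiguity, and guaranteed recovery. arXiv:2602.04110, 2026.

[4] L. Zajíček. On the differentiation of convex functions in finite and infinite dimensional spaces. *Czechoslovak Math. J.* 29, 1979.

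[5] N. Gigli. On the inverse implication of Brenier–McCann theorems and the structure of $(\mathcal P_2(M),W_2)$. *Methods Appl. Anal.* 18, 2011.

[6] A. González-Sanz, M. Hallin, B. Sen. Monotone measure-preserving maps in Hilbert spaces: existence, uniqueness, and stability. Preprint, 2023.

[7] A. Pinzi, G. Savaré. Totally convex functions, $L^2$-optimal transport for laws of random measures, and solution to the Monge problem. arXiv:2509.01768, 2025.

[8] I. Kupka. Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds. *Proc. Amer. Math. Soc.* 16, 1965.

[9] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264, 1983.

[10] C. E. Shannon. Probability of error for optimal codes in a Gaussian channel. *Bell System Tech. J.* 38, 1959.

[11] Y. Polyanskiy, H. V. Poor, S. Verdú. Channel coding rate in the finite blocklength regime. *IEEE Trans. Inform. Theory* 56, 2010.

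[12] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2005.

[13] Y. Benyamini, J. Lindenstrauss. *Geometric Nonlinear Functional Analysis*, Vol. 1. AMS, 2000.

[14] A. Delalande, Q. Mérigot. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.* 172, 2023.

## A Proofs of Lemma 3.2 and Proposition 3.3

A Lipschitz convex function $\Phi$ is Gâteaux differentiable at $x$ exactly when $\partial\Phi(x)$ is a singleton. If its two-sided derivative along $e$ exists at $x$, all subgradients have the same inner product with $e$. The set where this derivative fails to exist is Borel and meets each line parallel to $e$ in a countable set.

Conditioning on $X$ and on all but one coefficient of $G$ therefore gives
$$\Phi\text{ has a two-sided derivative along every }e_k,\ k\ge1,\text{ at }\mu_\varepsilon\text{-a.e. point.} \tag{3}$$

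**Lemma A.1.** *Let $B$ be a Borel subset of a separable Hilbert space, and let $O$ be a nonempty open set of vectors. If $\{s:x+se\in B\}$ is Lebesgue null for all $x$ and all $e\in O$, then $B$ is Gaussian null.*

*Proof.* The Cameron–Martin space of a nondegenerate Gaussian measure $\gamma$ is dense, so it contains some $e\in O$. Fubini's theorem gives $\int\gamma(B-se)\,ds=0$. Translates of $\gamma$ along $e$ are equivalent to $\gamma$, so $\gamma(B)=0$. ∎

*Proof of Lemma 3.2.* Write $q=\frac12\|\cdot\|^2$. Assume the differentiability property, and let $V$ be a Kantorovich potential. We use the truncation from [1, Appendix B]:
$$\Phi_n(x)=\sup_{\|y\|\le n}\,[\langle x,y\rangle-q(y)+V(y)].$$
Since $V$ and $V^c$ are each finite somewhere, $\Phi_n$ is finite, convex and $n$-Lipschitz for large $n$. Every $y\in\mathcal M_V(x)$ with $\|y\|\le n$ belongs to $\partial\Phi_n(x)$. Hence $\mathcal M_V(x)$ has at most one point $\rho$-a.e. It is nonempty $\rho$-a.e. because an optimal plan exists.

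Conversely, let $\Phi$ be Lipschitz and convex, and let $T(x)$ be its subgradient of least norm. The map $T$ is bounded and Borel. Set $\nu=T_\#\rho$ and $V=q-\Phi^*=(q-\Phi)^c$. Then $V^c=q-\Phi$ and $V^c(x)+V(Tx)=c(x,Tx)$. So $V$ is a Kantorovich potential with $\mathcal M_V=\partial\Phi$, and identifiability gives differentiability $\rho$-a.e.

Finally, translates of Lipschitz convex functions are Lipschitz and convex. The differentiability property is therefore preserved by convolution, and $\mu_{\varepsilon'}=\mu_\varepsilon*\mathcal N(0,(\varepsilon'^2-\varepsilon^2)Q)$. ∎

*Proof of Proposition 3.3.* **Part 1.** The measure $\rho=\mu_K*\mathcal N(0,\varepsilon^2Q)$ is regular by (F3). We have $\mu_\varepsilon=\Psi_\#\rho$, where $\Psi(x)=x+a(P_Kx)$.

Let $\Phi$ be Lipschitz and convex. By (F2), both $\Psi$ and $\Phi\circ\Psi$ are Gâteaux differentiable at $\rho$-a.e. $x$. At such a point $(D\Psi(x)-I)^2=0$, so $D\Psi(x)$ is invertible. Since $\Phi$ is Lipschitz,
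$$\lim_{t\to0}\frac{\Phi(\Psi(x)+tD\Psi(x)h)-\Phi(\Psi(x))}{t}=D(\Phi\circ\Psi)(x)h\qquad(h\in H).$$
Thus $\Phi$ is Gâteaux differentiable at $\Psi(x)$, and Lemma 3.2 applies.

**Part 2.** Choose $N_j$ with $\mathcal E_{N_j}(v)\ge j^2$, and put
$$l_j(x)=\mathcal E_{N_j}(v)^{-1}\sum_{k\le N_j}\frac{v_kx_k}{\lambda_k}.$$
Then $l_j(v)=1$ and $\mathbb E\,l_j(G)^2\le j^{-2}$. Hence $\mu_\varepsilon$ is concentrated on $B=\{x:l_j(x)\to\langle x,e_0\rangle^2\}$. A limit of affine functions cannot agree with a strictly convex quadratic at three points. So $B$ meets each line not orthogonal to $e_0$ at most twice, and it is Gaussian null by Lemma A.1. ∎

## B Proof of Theorem 3.4

### B.1 Sources that encode a kernel coordinate

The following construction is also used in Appendix D. Its data are:

- independent digits $J_n$, uniform on $\{0,\dots,M_n-1\}$;
- rational numbers $r_n>0$ such that $\sum M_nr_n<\infty$ and $U=\sum r_nJ_n$ has a density;
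- spaces $S_n$ of dimension $d_n$, spanned by disjoint finite sets of the vectors $e_k$, $k\ge1$;
- codewords $a_n(j)\in S_n$ with $\sum_n\max_j\|a_n(j)\|^2<\infty$;
- numbers $\sigma_n>0$ with $\sum d_n\sigma_n^2<\infty$.

Let $R$ be an independent centered nondegenerate Gaussian vector in $K\cap e_0^\perp$, with $R=0$ if this space is trivial. The source $\mu$ is the law of
$$X=Ue_0+R+\sum_na_n(J_n).$$
Its kernel marginal is absolutely continuous with respect to a nondegenerate Gaussian measure, so $\mu$ is kernel-regular.

Let $S_*$ be the orthogonal complement of $e_0$ and all the $S_n$. Write
$$X+\varepsilon G=Ue_0+Z,\qquad Z=Z_*+\sum_nZ_n,$$
with $Z_*\in S_*$ and $Z_n\in S_n$. The vector $Z_*$ and the pairs $(J_n,Z_n)$ are independent.

The target $\nu$ is the law of $We_0+Y$, where $Y=Y_*+\sum_nY_n$. Here $W\sim\mathcal N(0,1)$, $Y_n\sim\mathcal N(0,\sigma_n^2I_{S_n})$, and $Y_*$ is a nondegenerate Gaussian vector in $S_*$, all independent. Thus $\nu$ is a nondegenerate Gaussian measure that does not depend on $\varepsilon$.

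**Lemma B.1 (Decodable digits obstruct Monge maps).** *Fix $\varepsilon>0$ and put $m_n=(\mathbb E\|Z_n\|^2)^{1/2}$. Suppose there are Borel maps $D_n:S_n\to\{0,\dots,M_n-1\}$ and numbers $\delta_n>0$ such that:*

*(a) almost surely, for all large $n$, $D_n(Z_n+v)=J_n$ whenever $v\in S_n$ and $\|v\|\le\delta_n$;*

*(b) $\displaystyle\sum_n\frac{d_n}{\delta_n}\Big(\frac{m_nM_nr_n}{\sigma_n}\Big)^{1/2}<\infty$.*

*Then $(\mu_\varepsilon,\nu)$ is fully spurious.*

*Proof.* By gluing, realize all the variables on one probability space so that $(Ue_0+Z,\,We_0+Y)$ is an optimal coupling. It maximizes the correlation $\mathbb E[UW]+\mathbb E\langle Z,Y\rangle$.

**Step 1: each block is nearly optimally coupled.** Brenier's theorem gives a convex $\psi_n:S_n\to\mathbb R$ and a Borel selection $\mathsf T_n$ of $\partial\psi_n$ such that $\mathsf T_n(Y_n)$ has the law of $Z_n$. The gap
$$g_n=\psi_n(Y_n)+\psi_n^*(Z_n)-\langle Y_n,Z_n\rangle\ge0$$
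has mean $\mathbb E\langle Y_n,\mathsf T_n(Y_n)\rangle-\mathbb E\langle Y_n,Z_n\rangle$.

Take a triple $(J_n',Z_n',Y_n')$, independent of everything else, such that $(J_n',Z_n')$ has the law of $(J_n,Z_n)$, $Y_n'$ has the law of $Y_n$, and $Z_n'=\mathsf T_n(Y_n')$. Substitute it for $(J_n,Z_n,Y_n)$, and replace $U$ by $U+r_n(J_n'-J_n)$. Both marginals are preserved, because the blocks are independent within each marginal.

The correlation changes by $\mathbb Eg_n+r_n\mathbb E[(J_n'-J_n)W]$, which cannot be positive. Therefore
$$\mathbb Eg_n\le\Delta_n:=M_nr_n. \tag{4}$$

**Step 2: each source block is nearly a function of its target block.** We use an elementary stability estimate, of the kind studied in [14]. Drop the index $n$ in this step. Fix a unit vector $e$ of the block, $t\in(0,1]$, and $h=t\sigma$. Fenchel's inequality and convexity give
$$h\langle Z,e\rangle-g\le\psi(Y+he)-\psi(Y)\le h\langle \mathsf T(Y+he),e\rangle.$$
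Consequently,
$$\langle Z-\mathsf T(Y),e\rangle\le\langle \mathsf T(Y+he)-\mathsf T(Y),e\rangle+g/h.$$
The left side has mean zero, and the right side is nonnegative.

The density $\Lambda$ of the law of $Y+he$ with respect to that of $Y$ satisfies $\mathbb E(\Lambda(Y)-1)^2=e^{t^2}-1\le4t^2$. By Cauchy–Schwarz, the first term on the right has mean at most $2tm$. With (4), this gives
$$\mathbb E|\langle Z-\mathsf T(Y),e\rangle|\le4tm+\frac{2\Delta}{t\sigma}.$$
If $\Delta\le m\sigma$, take $t=(\Delta/(m\sigma))^{1/2}$. Otherwise use the trivial bound $2m$. Summing over an orthonormal basis yields
$$\mathbb E\|Z_n-\mathsf T_n(Y_n)\|\le6d_n(m_n\Delta_n/\sigma_n)^{1/2}. \tag{5}$$

**Step 3: $Y$ determines $U$ up to countably many choices.** By (5), (b), Markov's inequality and Borel–Cantelli, almost surely $\|Z_n-\mathsf T_n(Y_n)\|\le\delta_n$ for all large $n$. By (a), $D_n(\mathsf T_n(Y_n))=J_n$ for all large $n$. Hence
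$$\Theta=U-\sum_nr_nD_n(\mathsf T_n(Y_n))$$
is almost surely rational.

Conditioning on $(U,Y)$ is the same as conditioning on $(\Theta,Y)$. Given $Y$, the variable $W$ is standard Gaussian. Further conditioning on a countably valued variable preserves absolute continuity. So the conditional law of $W$ given $(U,Y)$ has no atoms.

**Step 4: resampling.** Given $(U,Y)$, draw $W'$ from this conditional law, independently of $(Z,W)$. Then $W'\ne W$ almost surely, and $(U,Y,W')$ has the law of $(U,Y,W)$. The coupling $(Ue_0+Z,\,W'e_0+Y)$ has the same marginals and correlation as the original one, so it is optimal.

For any Kantorovich potential $V$, the set $\mathcal M_V(Ue_0+Z)$ therefore contains the distinct points $We_0+Y$ and $W'e_0+Y$ almost surely. The optimal plan is unique by (F1), since $\nu$ is regular. If it were induced by a map on the source, these two points would coincide. ∎

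### B.2 Choice of the digits

*Proof of Theorem 3.4.* Take $M_n=2$, $r_n=2^{-n}$, $d_n=1$ and $\sigma_n=1/n$ for $n\ge1$. Then $U$ is uniform on $[0,1]$. Choose pairwise distinct indices $k_i$ and $k_n'$ with $\lambda_{k_i}\le i^{-3}$ and $\lambda_{k_n'}\le n^{-4}$.

If $\varepsilon_0<\infty$, put $t_i=\varepsilon_0\sqrt{2\lambda_{k_i}\log(i+1)}$ and choose $n_1<n_2<\cdots$ with $n_i\ge1/t_i$. Call these positions special. If $\varepsilon_0=\infty$, no position is special. Set
$$(k(n),s_n)=\begin{cases}(k_i,t_i)&\text{if }n=n_i,\\ (k_n',1/n)&\text{otherwise,}\end{cases}\qquad S_n=\mathbb Re_{k(n)},\qquad a_n(j)=(2j-1)s_ne_{k(n)}.$$
Then $s_n\ge1/n$ and $\sum s_n^2<\infty$. Below, $\xi$ is a standard real Gaussian variable.

**Below $\varepsilon_0$.** Choose $\theta\in(\varepsilon/\varepsilon_0,1)$. Decode by sign and take $\delta_n=(1-\theta)s_n$. Condition (a) can fail at $n$ only if the noise in that coordinate has modulus at least $\theta s_n$. This has probability at most $2(i+1)^{-\theta^2\varepsilon_0^2/\varepsilon^2}$ at $n=n_i$, and at most $\mathbb P(|\xi|\ge\theta n/\varepsilon)$ at other positions. Both bounds are summable, so (a) holds.

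The $m_n$ are bounded, so the terms in (b) are $O(n^{3/2}2^{-n/2})$. Lemma B.1 applies.

**Above $\varepsilon_0$.** Given $Z$, the digits are independent. Put $p_n=\min_j\mathbb P(J_n=j\mid Z_n)$. Every digit sequence has conditional probability at most $\prod_n(1-p_n)$. The variables $p_n$ are independent, and
$$\mathbb Ep_{n_i}=\mathbb P\Big(\xi>\frac{\varepsilon_0}{\varepsilon}\sqrt{2\log(i+1)}\Big)=(i+1)^{-\varepsilon_0^2/\varepsilon^2+o(1)}.$$
These means are not summable, so $\mathbb E\prod_n(1-p_n)=\prod_n(1-\mathbb Ep_n)=0$. A real number has at most two binary expansions. Hence the conditional law of $U$ given $Z$ has no atoms.

Every Lipschitz convex function therefore has a two-sided derivative along $e_0$ at $\mu_\varepsilon$-a.e. point. The same holds along an eigenbasis of the covariance of $R$, by conditioning, and along every $e_k$, by (3). Together these vectors form an orthonormal basis of $H$. The subdifferential is thus a singleton $\mu_\varepsilon$-a.e., and Lemma 3.2 applies. ∎

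## C Proof of Theorem 4.1

### C.1 A dimension bound for atoms

For $\tau\ge0$, put $\mathsf C_b(\tau)=b^{-1}\log(1+b\tau)$, extended continuously by $\mathsf C_0(\tau)=\tau$ and $\mathsf C_\infty(\tau)=0$. Then $\mathsf C_b(\tau)<1$ if and only if $\beta\tau<1$.

**Proposition C.1.** *Let $f:S\to\mathbb R$ be Lipschitz, $\varepsilon>0$, and $0\le\kappa_0<\infty$. The set*
$$\Sigma=\{s\in\mathbb R:\ \mathbb P(f(a+\varepsilon G)=s)>0\text{ for some }a\in S\text{ with }\kappa(a)\le\kappa_0\}$$
*has Hausdorff dimension at most $\mathsf C_b(\kappa_0/\varepsilon^2)$.*

*Proof.* By scaling, assume that $\varepsilon=1$ and that $f$ is $1$-Lipschitz. Fix $\tau>\kappa_0$, $p\in(0,1)$, and $N_0$ with $L_{N_0}\ge1$. Let $\Sigma'$ be the set of $s$ for which some $a\in S$ satisfies
$$\mathbb P(f(a+G)=s)\ge p,\qquad \mathcal E_N(a)\le\tau L_N\quad\text{for all }N\ge N_0. \tag{6}$$
For fixed $\tau$, countably many such sets cover $\Sigma$. It suffices to prove $\dim\Sigma'\le\mathsf C_b(\tau)$ and then let $\tau\downarrow\kappa_0$.

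**Step 1: removing the high modes.** Fix $N\ge N_0$ and a pair $(s,a)$ satisfying (6). For $j\ge0$, group the indices $k>N$ with $L_N+j\le L_k<L_N+j+1$. In this group, $\lambda_k\le\lambda_Ne^{-j}$ and $\sum a_k^2/\lambda_k\le\tau(L_N+j+1)$. Hence
$$\|a-P_Na\|^2\le\tau\lambda_N\sum_{j\ge0}e^{-j}(L_N+j+1)\le5\tau\lambda_NL_N.$$

Put $f_N(z)=\mathbb Ef(z+G-P_NG)$. The Gaussian Poincaré inequality gives $\operatorname{Var}f(z+G-P_NG)\le\lambda_N$ for each $z$. Applying Chebyshev's inequality conditionally on $P_NG$, we obtain
$$\mathbb P\big(|f_N(P_N(a+G))-s|\le\omega_N\big)\ge\frac p2,\qquad \omega_N=\sqrt{5\tau\lambda_NL_N}+\sqrt{2\lambda_N/p}. \tag{7}$$

**Step 2: counting.** Let $s_1,\dots,s_M\in\Sigma'$ have pairwise distances greater than $2\omega_N$, and put $E=\tau L_N$. Divide the $k$th coordinate by $\sqrt{\lambda_k}$. Then (7) gives disjoint Borel sets $B_i\subset\mathbb R^N$ and vectors $\alpha_i$ with
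$$|\alpha_i|^2\le E,\qquad\mathbb P(\alpha_i+\xi\in B_i)\ge p/2,\qquad\xi\sim\mathcal N(0,I_N).$$

Let $t=E/N$ and $\gamma=\mathcal N(0,(1+t)I_N)$. At the point $\alpha_i+\xi$, the log-density of $\mathcal N(\alpha_i,I_N)$ with respect to $\gamma$ is $\frac N2\log(1+t)+R_i$, where
$$R_i=\frac{|\alpha_i|^2+2\langle\alpha_i,\xi\rangle-t|\xi|^2}{2(1+t)}.$$
We have $\mathbb ER_i\le0$ and
$$\operatorname{Var}R_i=\frac{4|\alpha_i|^2+2Nt^2}{4(1+t)^2}\le E.$$
Thus $\mathbb P(R_i>2\sqrt{E/p})\le p/4$, and so
$$\gamma(B_i)\ge\frac p4(1+t)^{-N/2}e^{-2\sqrt{E/p}}.$$
Since the $B_i$ are disjoint,
$$\log M\le\frac{L_N}2\,\mathsf C_{L_N/N}(\tau)+2\sqrt{\tau L_N/p}+\log\frac4p. \tag{8}$$

A maximal separated family covers $\Sigma'$ by $M$ intervals of length $4\omega_N$, and $\log(1/\omega_N)\sim L_N/2$. Letting $N\to\infty$ in (8) along a sequence with $L_N/N\to b$ proves the bound. ∎

### C.2 From atoms to identifiability

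*Proof of Theorem 4.1.* Let $\Phi$ be Lipschitz and convex. For $y_0\in H$ and $w\in K\setminus\{0\}$, let $\Gamma(y_0,w)$ be the set of $x$ for which $\partial\Phi(x)$ meets both closed balls of radius $\|w\|/8$ centered at $y_0$ and $y_0+w$. This set is closed, by weak compactness of the balls.

By (3), at $\mu_\varepsilon$-a.e. point any two subgradients differ by an element of $K$. Up to a null set, countably many sets $\Gamma(y_0,w)$ therefore cover the nondifferentiability points. By Lemma 3.2, it suffices to show that each $\Gamma=\Gamma(y_0,w)$ is $\mu_\varepsilon$-null.

Monotonicity of $\partial\Phi$, applied with the two balls in both orders, gives
$$|\langle w,x-x'\rangle|\le\tfrac14\|w\|\,\|x-x'\|\qquad(x,x'\in\Gamma). \tag{9}$$

Suppose that $\mu_\varepsilon(\Gamma)>0$. By (1), Fubini's theorem and inner regularity, there are a finite $\kappa_0$ with $\beta\kappa_0<\varepsilon^2$ and a compact set $F$ with $\mu(F)>0$ such that
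$$\kappa(x)\le\kappa_0,\qquad\mathbb P(x+\varepsilon G\in\Gamma)>0\qquad(x\in F).$$

Let $O=\{e\in K:\langle e,w\rangle>\frac12\|e\|\|w\|\}$, a nonempty open cone. Fix a unit vector $e\in O$ and a point $u\in K$. If $z+u+se$ and $z'+u+s'e$ belong to $\Gamma$, with $z,z'\in S$, then (9) gives
$$\tfrac12|s-s'|\le\tfrac14\big(\|z-z'\|+|s-s'|\big).$$
Thus $|s-s'|\le\|z-z'\|$. By McShane's extension theorem, there is a $1$-Lipschitz $f:S\to\mathbb R$ such that $z+u+se\in\Gamma$ implies $s=f(z)$.

If $u+se\in P_KF$, choose $a\in S$ with $a+u+se\in F$. Then $\kappa(a)\le\kappa_0$ and $\mathbb P(f(a+\varepsilon G)=s)>0$. By Proposition C.1, the set $\{s:u+se\in P_KF\}$ has dimension less than one, so it is Lebesgue null.

Lemma A.1 now shows that the compact set $P_KF$ is Gaussian null in $K$. But $\mu_K(P_KF)\ge\mu(F)>0$, which contradicts kernel-regularity. ∎

## D Proof of Theorem 4.2

### D.1 Codes with a margin

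**Lemma D.1.** *Let $d,M\ge2$, $E>0$ and $\eta\in(0,1)$. Put*
$$p=\frac1{\eta^2E}+\frac2{\eta^2d}+M\Big(1+\frac{(1-\eta)^2E}{(1+\eta)d}\Big)^{-(d-1)/2}. \tag{10}$$
*Let $J$ be uniform on $\{0,\dots,M-1\}$ and independent of $\xi\sim\mathcal N(0,I_d)$. There are vectors $\alpha_j\in\mathbb R^d$ with $|\alpha_j|^2=(1+\eta)^2E$ and a Borel decoder $D$ such that, with probability at least $1-8p$,*
$$D(\alpha_J+t\xi+v)=J\qquad\text{for all }t\in[0,1]\text{ and }|v|\le\eta.$$

*Proof.* Following [10], draw $\zeta_0,\dots,\zeta_{M-1}$ independently and uniformly from the sphere of radius $\sqrt E$. They are almost surely distinct. Let $C_j$ be the set of $v$ such that $\zeta_j$ is the unique nearest codeword to $\zeta_j+v$. It is open, convex, and contains $0$.

Split $\xi$ into its coordinate $\xi_\parallel$ along $\zeta_J$ and the orthogonal part $\xi_\perp$. By Chebyshev's inequality,
$$\xi_\parallel\ge-\eta\sqrt E,\qquad|\xi_\perp|^2\le(1+\eta)d,$$
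except with probability at most the sum of the first two terms of (10). On this event, the angle $\theta$ between $\zeta_J$ and $\zeta_J+\xi$ is acute, and
$$\sin^{-2}\theta=1+\frac{(\sqrt E+\xi_\parallel)^2}{|\xi_\perp|^2}\ge1+\frac{(1-\eta)^2E}{(1+\eta)d}.$$
A spherical cap of acute angular radius $\theta$ has normalized measure at most $\sin^{d-1}\theta$. A union bound over the other codewords gives $\mathbb P(\xi\notin C_J)\le p$. Fix distinct codewords for which this inequality holds.

By Markov's inequality, $\mathbb P(\xi\notin C_j)<1/7$ for all but a fraction $7p$ of the indices. For these indices, $C_j$ contains the closed unit ball. Otherwise its complement would contain a half-space of Gaussian measure at least $\mathbb P(\xi_1\ge1)>1/7$.

Set $\alpha_j=(1+\eta)\zeta_j$, and let $D$ select a nearest $\alpha_j$. With probability at least $1-8p$, the set $C_J$ contains both $\xi$ and the closed unit ball. In that case $t\xi+v\in C_J+\eta C_J=(1+\eta)C_J$, and the decoder returns $J$. ∎

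### D.2 Construction at capacity

*Proof of Theorem 4.2.* We use the construction of Appendix B.1, indexed by $n\ge n_0$ for a large $n_0\ge2$.

**Blocks.** Put
$$\ell_n=n^5,\qquad w_n=\ell_{n+1}-\ell_n,\qquad B_n=\{k:\ell_n\le L_k<\ell_{n+1}\}.$$
By (2), the increments $L_{k+1}-L_k$ are bounded. Hence $|B_n|\to\infty$, and $L_{k+|B_n|}-L_k=w_n+O(1)$ for $k=\min B_n$. Applying (2) again gives $w_n/|B_n|\to b$.

Choose $I_n\subset B_n$ of size $d_n=\min(|B_n|,n^5)$, and let $S_n=\operatorname{span}\{e_k:k\in I_n\}$. Then $w_n/d_n\to b$. Take $\sigma_n=n^{-4}$, so that $\sum d_n\sigma_n^2<\infty$.

**Codewords.** Set $\eta_n=1/n$ and
$$M_n=\lceil e^{w_{n+2}/2}\rceil,\qquad t_n=\frac{2\log(n^2M_n)}{d_n-1},\qquad E_n=\frac{1+\eta_n}{(1-\eta_n)^2}\,d_n(e^{t_n}-1).$$
Since $d_nt_n\sim w_n$ and $t_n\to b$, we have
$$E_n\sim w_n/\beta. \tag{11}$$
With these parameters, the last term of (10) equals $n^{-2}$. Both $E_n$ and $d_n$ are at least a constant times $n^4$, so the whole expression (10) is $O(n^{-2})$.

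Let $\alpha_{n,j}\in\mathbb R^{I_n}$ be given by Lemma D.1, and define
$$a_n(j)=\varepsilon_0\sum_{k\in I_n}\sqrt{\lambda_k}\,(\alpha_{n,j})_k\,e_k.$$
Then
$$\|a_n(j)\|^2\le Cn^4e^{-\ell_n}. \tag{12}$$

**The kernel coordinate.** Let
$$r_n=\prod_{m=n_0}^n\frac{1-m^{-2}}{M_m},\qquad r_{n_0-1}=1.$$
These numbers are rational, and $M_nr_n=(1-n^{-2})r_{n-1}$. Telescoping gives
$$\sum_{m>n}(M_m-1)r_m\le M_{n+1}r_{n+1}=\big(1-(n+1)^{-2}\big)r_n. \tag{13}$$

As $u$ ranges over the possible sums $\sum_{m\le n}r_mJ_m$, the intervals $[u,u+r_n)$ are disjoint and cover the range of $U$. Each has probability $\prod_{m\le n}M_m^{-1}\le2r_n$, because $\prod_{m\ge2}(1-m^{-2})=\frac12$. An interval $I$ meets at most $|I|/r_n+2$ of them. Letting $n\to\infty$ shows that $U$ has a density bounded by $2$. All the requirements of Appendix B.1 are met.

**Part 1.** Block $n$ contributes exactly $\varepsilon_0^2(1+\eta_n)^2E_n$ to the Cameron–Martin series. For $N\in B_n$, the quantity $\mathcal E_N(X)$ lies between the total contribution of the blocks $m<n$ and that of the blocks $m\le n$. By (11), both totals are asymptotic to $\varepsilon_0^2\ell_n/\beta$. Since $L_N\sim\ell_n$, part 1 follows.

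**Part 2.** Identifiability for $\varepsilon>\varepsilon_0$ follows from part 1 and Theorem 4.1.

Let $0<\varepsilon\le\varepsilon_0$. Define $D_n$ by dividing coordinate $k$ by $\varepsilon_0\sqrt{\lambda_k}$ and applying the decoder of Lemma D.1. Take
$$\delta_n=\varepsilon_0n^{-1}e^{-\ell_{n+1}/2}.$$
After this rescaling, $Z_n$ becomes $\alpha_{n,J_n}+(\varepsilon/\varepsilon_0)\xi$, and a vector of norm at most $\delta_n$ has norm at most $\eta_n$. The failure probabilities are $O(n^{-2})$, so condition (a) of Lemma B.1 holds by Borel–Cantelli.

For condition (b), we have $m_n^2\le Cn^5e^{-\ell_n}$ and
$$M_nr_n\le r_{n-1}\le\exp\Big(-\frac12\sum_{m=n_0}^{n-1}w_{m+2}\Big)=Ce^{-\ell_{n+2}/2}.$$
The $n$th term of (b) is therefore at most a fixed polynomial in $n$ times
$$\exp\Big(-\frac{\ell_{n+2}-2\ell_{n+1}+\ell_n}{4}\Big)\le e^{-5n^3}.$$
Lemma B.1 shows that $(\mu_\varepsilon,\nu)$ is fully spurious.

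**Part 3.** Suppose that two digit sequences first differ at position $n$. By (13), their values $u,u'$ satisfy
$$|u-u'|\ge r_n/(n+1)^2=e^{-(1+o(1))\ell_n/2}.$$
Hence $a(\sum r_nj_n)=\sum a_n(j_n)$ is well defined on the compact range of $U$. By (12),
$$\|a(u)-a(u')\|\le Cn^2e^{-\ell_n/2}.$$
Thus $a$ is Hölder continuous of every order less than one. Extend it affinely across the bounded complementary intervals and by constants on the two unbounded ones. This preserves each Hölder exponent. ∎

## E Proof of Corollary 4.3

Let $\nu_N=(P_N)_\#\nu$ and $\pi_N=(\mathrm{Id},T_N\circ P_N)_\#\mu_\varepsilon$. Since $\langle x,y\rangle=\langle P_Nx,y\rangle$ for $\nu_N$-a.e. $y$, the plan $\pi_N$ is optimal between $\mu_\varepsilon$ and $\nu_N$. Also, $\nu_N\to\nu$ in $W_2$.

When one marginal is fixed and the other converges in $W_2$, optimal plans are relatively compact in $W_2$ and all their limit points are optimal [1, Appendix D]. If a subsequence of $T_N\circ P_N$ converges in measure, its limit is therefore a Monge map from $\mu_\varepsilon$ to $\nu$. This is impossible for a fully spurious pair.

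If $\mu_\varepsilon$ is identifiable, the only possible limit point is $(\mathrm{Id},T^\star)_\#\mu_\varepsilon$, where $T^\star$ is the Monge map. For bounded continuous $F:H\to H$, integrating $\|y-F(x)\|^2$ against $\pi_N$ gives
$$\|T_N\circ P_N-F\|_{L^2(\mu_\varepsilon)}\to\|T^\star-F\|_{L^2(\mu_\varepsilon)}.$$
Hence $\limsup_N\|T_N\circ P_N-T^\star\|_{L^2(\mu_\varepsilon)}\le2\|T^\star-F\|_{L^2(\mu_\varepsilon)}$. Such maps $F$ are dense in $L^2(\mu_\varepsilon;H)$, so the left side is zero. ∎
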